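\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{defn}{Definition}
\def\cA{\mathcal A}\def\cL{\mathcal L}\def\cN{\mathcal N}
\def\cQ{\mathcal Q}\def\cV{\mathcal V}\def\cD{\mathcal D}
\def\mE{\mathbb E}\def\reals{\mathbb R}\def\eps{\varepsilon}
\def\norm#1{\|#1\|}\def\ip#1{\langle#1\rangle}
\DeclareMathOperator{\Err}{Err}\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dom}{dom}\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\re}{Re}
\begin{document}
\allowdisplaybreaks
\title{Two, Three, or Four Vectors: Sharp Network Factors for Stationary
Asynchronous Distributed Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
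\maketitle

\begin{abstract}
We study consensus optimization in which one of $N$ agents wakes up uniformly at
random, reads weighted sums of its neighbors' variables, and updates its own. We ask
how small $\Lambda$ can be in an expected error bound $\Lambda N/(K+N-1)$ valid after
every number $K$ of steps. We answer this for stationary methods, in which all agents
apply one time-invariant linear rule with one oracle call per step. For smooth
unconstrained convex problems, in the worst case over networks of condition number
$\chi$, the optimal $\Lambda$ is $\Theta(\chi)$ with two stored vectors per agent,
$\Theta(\chi^{3/4})$ with three, and $\Theta(\chi^{2/3})$ with four or more.
With nonsmooth terms and private nonlinear constraints, we attain $\chi$ with two
vectors and $\chi^{2/3}$ with six. We also show that the bound stated for the
asynchronous primal-dual method AD-APD fails for $N\ge600$.
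\end{abstract}

\section{Introduction}
Let the agents $\cN=\{1,\dots,N\}$ be the nodes of a connected undirected graph.
Together they wish to solve
\begin{equation}\label{eq:P}
\min_{z\in\reals^n}\ \sum_{i\in\cN}\varphi_i(z)\quad\text{s.t.}\quad
g_i(z)\le0,\ i\in\cN,\qquad\varphi_i\triangleq f_i+\rho_i .
\end{equation}
The convex functions $f_i,\rho_i,g_i$ are private to agent $i$. The functions $f_i$
and $g_i:\reals^n\to\reals^{m_i}$ are smooth, and $\rho_i$ is accessed through its
proximal map. Sensor localization and scenario-based robust design are typical
applications \cite{adapd}.

Consensus is imposed through a weighted Laplacian $V$ of condition number $\chi$. A
synchronous primal-dual method can dualize $V^{1/2}x=0$, which puts a factor
$\sqrt\chi$ in its $\mathcal O(1/K)$ bound. Its usual implementation keeps the sum of
the local multipliers at zero. An agent that wakes up alone and changes only its own
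variables cannot preserve that sum.

The method AD-APD of Abolfazli, Jalilzadeh and Yazdandoost Hamedani \cite{adapd}
avoids the difficulty by dualizing $Vx=0$. It needs one consensus multiplier per node
and none per edge. However, $V$ now acts in both the primal and the dual step, and
the stated bound carries a worst-case factor $\chi$, even after $V$ is optimally
rescaled. We determine when this loss is necessary and how much of it memory can
recover.

\subsection{Literature Review}
The synchronous factor $\sqrt\chi$ follows from \cite{cp} and requires two vectors
per agent. Lower bounds of order $\sqrt\chi$ are due to Scaman et al.\ \cite{scaman}.
We know of no larger published lower bound for the methods studied here.
Sundararajan, Van Scoy and Lessard \cite{canon} classify synchronous time-invariant
linear methods with two states and show that one state is insufficient. Our class is
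an asynchronous version of theirs with any number of states. Sarlette \cite{sarlette}
shows that one extra memory slot already gives optimal synchronous acceleration of
consensus when only spectral bounds are known.

Accelerated asynchronous schemes are known when the nodes share an iteration counter
or a clock \cite{esdacd,loizou,even}. Other methods keep multipliers on the edges
\cite{nn,wu}. Our methods use neither resource.

Several of our ingredients are borrowed. The two-vector dynamics is the
proportional-integral scheme of \cite{fyl,we}. The momentum uses Hessian-driven
damping \cite{aabr}, and the local constraint step is that of \cite{apd}. The
martingale argument for a supremum inside an expectation is standard \cite{afc}.
Converting stability for a range of gains into an omitted-value problem goes back to
gain-margin theory \cite{kt}.

\section{Contributions}
We prove the following orders for the worst-case network factor of stationary methods
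(Definitions \ref{def:stat} and \ref{def:factor}).
\begin{center}
\begin{tabular}{l|ccccc}
stored vectors $p$&1&2&3&4, 5&$\ge6$\\\hline
lower bound, scalar quadratics&$\infty$&$\chi$&$\chi^{3/4}$&$\chi^{2/3}$&$\chi^{2/3}$\\
upper bound, smooth unconstrained problems&&$\chi$&$\chi^{3/4}$&$\chi^{2/3}$&$\chi^{2/3}$\\
upper bound, problem \eqref{eq:P}&&$\chi$&$\chi$&$\chi$&$\chi^{2/3}$
\end{tabular}
\end{center}
Thus the third and the fourth vector each give a polynomial gain on smooth problems,
and further vectors give none. The synchronous order $\sqrt\chi$ is out of reach at
every memory size. The lower bounds hold on one network that is known in advance, and
their constant is independent of $N$ and $p$. For problem \eqref{eq:P} with
$3\le p\le5$, we leave the optimal order open.

The lower bounds do not cover edge variables, agent-specific coefficients,
coefficients that depend on clocks or counters, or nonlinear synchronization
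protocols. Our absolute constants are large, and we make no claim about practical
speed.

{\bf Organization of the paper.} Section \ref{pre} sets up the model and Section
\ref{method} describes the methods. Section \ref{conv} states and proves the bounds.
Section \ref{example} gives the counterexample for AD-APD.

\section{Preliminaries}\label{pre}
\begin{assumption}\label{as1}
Each $\rho_i$ is proper, closed and convex. On $\dom\rho_i$, the gradient $\nabla f_i$
is $L_i^f$-Lipschitz, $g_i$ is $C_i$-Lipschitz with $C_i>0$, and the Jacobian $Jg_i$
is $L_i^g$-Lipschitz.
\end{assumption}
We call the problem \emph{smooth} if there are no constraints, $\rho_i=0$ and
$L_i^f=1$. All terms involving constraints are then deleted.

\subsection{Notations}
We write $x=[x_i]_{i\in\cN}$ for stacked local vectors, $\varphi(x)=\sum_i\varphi_i(x_i)$,
$f(x)=\sum_if_i(x_i)$ and $g(x)=[g_i(x_i)]_{i\in\cN}$. Kronecker products with $I_n$
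are omitted. Norms are Euclidean or spectral, and $\norm x_M^2=\ip{x,Mx}$. The
orthogonal projection onto $\{x_1=\dots=x_N\}$ is $\Pi$, and $\Pi^\perp=I-\Pi$. The
symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants.

\subsection{Communication network}
\begin{assumption}\label{as2}
The agents $i_0,i_1,\dots$ that wake up are independent and uniform on $\cN$. The
matrix $V$ is a weighted Laplacian of the graph with eigenvalues
$0=\mu_1<\mu_2\le\dots\le\mu_N$.
\end{assumption}
This is the order of events produced by the exponential clocks of \cite{adapd}. We
put $\chi=\mu_N/\mu_2$ and $H=V/\mu_2$, so the nonzero eigenvalues of $H$ lie in
$[1,\chi]$. Its pseudoinverse is $H^\dagger$.

\begin{defn}\label{def:stat}
In a \emph{stationary method with $p$ vectors}, agent $i$ stores
$s_i\in(\reals^n)^p$, whose first component is $x_i$. On a smooth problem, $s^0=0$,
and step $k$ changes only the state of $i=i_k$:
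\begin{equation}\label{eq:class}
s_i^{k+1}=A_0s_i^k+A_1\sum_jV_{ij}s_j^k+b\,\nabla f_i(z^k).
\end{equation}
Here $A_0,A_1\in\reals^{p\times p}$ and $b\in\reals^p$ may depend arbitrarily on $N$
and $V$. Either $z^k=x_i^k$ for all $k$ (type $\iota=1$), or $z^k=x_i^{k+1}$ for all
$k$ and $b_1\le0$ (type $\iota=0$).
\end{defn}
The second type covers proximal steps and gradients at a freshly mixed point. For
constrained problems we do not count variables in $\reals^{m_i}$.

\begin{remark}\label{rem:adapd}
In the listing of AD-APD, each agent sends its own last two iterates. With equal
step-sizes and constant $V_{ii}$, this is a stationary method with $p=3$. The analysis
in \cite{adapd} instead takes $x^{k-1}$ to be the state one global step earlier. That
reading uses the global order of events and is outside Definition \ref{def:stat}.
\end{remark}

\subsection{Problem Reformulation}
Problem \eqref{eq:P} is equivalent to $\min\{\varphi(x):g(x)\le0,\ \Pi^\perp x=0\}$.
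\begin{assumption}\label{as3}
This problem has a solution $x^*$ and multipliers $y^*\ge0$ and $\xi^*$, with
$\Pi\xi^*=0$ and $\norm{y^*}\le B$ for a known $B$, such that
$\gap(x)\triangleq\cL(x,y^*)\ge0$ for all $x$, where
\[
\cL(x,y)\triangleq\varphi(x)-\varphi(x^*)+\ip{y,g(x)}+\ip{\xi^*,x-x^*}.
\]
\end{assumption}
Let $R^2=\norm{x^0}^2+\norm{x^*}^2+\norm{\xi^*}^2$. We use the averaged iterate of
\cite{adapd} and the following error:
\[
\bar x^K=\frac{\sum_{k=1}^{K-1}x^k+Nx^K}{K+N-1},\qquad
\Err(x)=\varphi(x)-\varphi(x^*)+2B\norm{[g(x)]_+}+2R\norm{\Pi^\perp x}.
\]
Assumption \ref{as3} gives
\begin{equation}\label{eq:err}
\Err(x)\ge\gap(x)+B\norm{[g(x)]_+}+R\norm{\Pi^\perp x},\qquad
\Err(x)\ge|\varphi(x)-\varphi(x^*)|,
\end{equation}
so $\Err$ controls suboptimality, infeasibility and consensus violation. As in
\cite{adapd}, the average is defined through the global index. Our iterations do not
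use that index.

\begin{defn}\label{def:factor}
A method has \emph{network factor} $\Lambda\ge1$ on $V$ if
$\mE\Err(\bar x^K)\le\frac{\Lambda N}{K+N-1}R^2$ for all $K\ge1$ and all smooth
problems that have a solution.
\end{defn}

\section{Proposed Methods}\label{method}
Method M$p$ stores $p$ vectors and sends two of them, or two linear combinations, to
its neighbors. It has a step $\eps$. The notation $\dot m=v$ means that the awake
agent $i$ performs $m_i\gets m_i+\eps v_i$, with all such \emph{rates} evaluated
before any stored vector is overwritten. Fix $\theta_0=10^{-4}$. We call $(m,v)$ a
\emph{filter with input $\nu$} if
\begin{equation}\label{eq:filter}
\dot m=v,\qquad\dot v=\nu-10v-H(m+\theta v),\qquad
\theta=\theta_0\chi^{-1/3},\quad\eps=\theta^2 .
\end{equation}

\begin{algorithm}[H]
\caption{Methods M3 and M4 for smooth problems}
Start all vectors at zero. With $\nu=x-u$ and $\eps=\theta^2$, the awake agent applies
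\[
\dot\lambda=\nu,\qquad\dot x=-\kappa\nabla f(x)-10\nu-\kappa^2H(\lambda+\theta x).
\]
{\bf M3} stores $(x,\lambda,u)$ and uses $\dot u=\nu-Hu$,
$\theta=\theta_0\chi^{-1/2}$, $\kappa=\theta^{-1/2}$.\\
{\bf M4} stores $(x,\lambda,m,v)$, where $(m,v)$ is a filter with input $\nu$, and
uses $u=m+\theta v$, $\kappa=1$.
\end{algorithm}

\begin{algorithm}[H]
\caption{Methods M2 and M6 for problem \eqref{eq:P}}
Let $1/\tau_i=L_i^f+2BL_i^g+4C_i+2$ and $Y_i=\{y_i\ge0:\norm{y_i}\le2B\}$. Start from
$x_i^0\in\dom\rho_i$, with $g_i^-=g_i(x_i^0)$ and all other variables zero. The awake
agent computes
\begin{align*}
y_i^+&=\mathrm{Proj}_{Y_i}\big(y_i+C_i^{-1}(2g_i(x_i)-g_i^-)\big),\\
x_i^+&=\prox_{\tau_i\rho_i}\big(x_i-\tau_i(\nabla f_i(x_i)+Jg_i(x_i)^\top y_i^++\xi_i)\big),
\end{align*}
sets $(x_i,y_i,g_i^-)\gets(x_i^+,y_i^+,g_i(x_i))$, and applies the rates below.\\
{\bf M2} stores $(x,\lambda)$ and uses $\eps=1/(4\chi)$,
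$\xi=(x^+-x)/\eps+H(x+\lambda)$, $\dot\lambda=Hx$.\\
{\bf M6} stores $(x,\lambda,m,v,m',v')$ and uses $\nu=x^+-m$, $\xi=\nu+\lambda$,
$\dot\lambda=h\nu-v'$. The pairs $(m,v)$ and $(m',v')$ are filters with inputs $\nu$
and $\lambda$, and $h>0$ is a small absolute constant.
\end{algorithm}
In Algorithm 2, $\xi_i$ is affine in $x_i^+$ with a positive scalar slope. Hence
$x_i^+$ is obtained from one proximal evaluation with a rescaled parameter. On smooth
problems with $x^0=0$, all four methods have the form \eqref{eq:class}.

\section{Convergence Analysis}\label{conv}
We first state the results. Put $r_2=1$, $r_3=3/4$, and $r_p=2/3$ for $p\ge4$.

\begin{theorem}\label{th:low}
For all integers $J\ge6$ and $N\ge4J$, there is a network on $N$ agents with
$2^J\le\chi\le2^{J+2}$ such that, under Assumption \ref{as2}, every stationary method
with $p$ vectors and finite network factor $\Lambda$ satisfies
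\[
p\ge2\qquad\text{and}\qquad\Lambda\gtrsim\chi^{r_p}.
\]
This holds even if the bound in Definition \ref{def:factor} is required only for
$n=1$ and $f_i(z)=\frac\ell2(z-a_i)^2$, where $0<\ell\le1$ and $a\in\reals^N$.
\end{theorem}

\begin{theorem}\label{th:smooth}
Under Assumption \ref{as2}, on smooth problems and on every network, M3 has network
factor $O(\chi^{3/4})$ and M4 has network factor $O(\chi^{2/3})$.
\end{theorem}

\begin{theorem}\label{th:con}
Let Assumptions \ref{as1}--\ref{as3} hold, and put
$\Gamma=\Err(x^0)+\sum_i\norm{x_i^0-x_i^*}^2/\tau_i+B^2\max_iC_i$. There is an
absolute choice of $h$ such that, for $p\in\{2,6\}$ and all $K\ge1$, method M$p$
satisfies
\[
\mE\Err(\bar x^K)\lesssim\frac N{K+N-1}\big(\chi^{r_p}R^2+\Gamma\big).
\]
\end{theorem}

\begin{corollary}
For each $p\ge2$, the best network factor of stationary methods with $p$ vectors, in
the worst case over networks of condition number at most $\chi$, is
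$\Theta(\chi^{r_p})$.
\end{corollary}
\begin{proof}
On a smooth problem with $x^0=0$ we have $\Gamma\lesssim R^2$. Combine the three
theorems, leaving surplus vectors unused.
\end{proof}

\subsection{Proof of Theorem \ref{th:low}}
\emph{The network.} We take $V=I-W$, where $W$ is symmetric, stochastic and has zero
diagonal. Choose a hub $o$. For each $j=4,\dots,J$, take two new pairs of agents. Join
the members of each pair with weight $1-2^{-j}$, and join all four agents to the hub
with weight $2^{-j}$. Call the set of all paired agents $\cN_1$. The hub has weight
$w\in(1/2,1)$ left. Join it with weight $w/M$ to each of the remaining $M\ge2$ agents,
which form the set $\cN_2$. Join any two of these with weight $(1-w/M)/(M-1)\ge1/M$.

Put $\gamma=2^{-J}$. If $c$ is the mean of $x\in\reals^N$ over $\cN_2$, then
\[
\norm x_V^2\ge\gamma\sum_{i\in\cN_1}(x_i-x_o)^2+\tfrac12(x_o-c)^2
+\sum_{i\in\cN_2}(x_i-c)^2\ge\frac\gamma2\sum_{i\in\cN}(x_i-c)^2,
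\]
because $1+2|\cN_1|\le8J\le2^J$. The vector equal to $1$ on one pair of level $j$,
to $-1$ on the other, and to $0$ elsewhere has eigenvalue $2^{-j}$. Hence
$\mu_2\in[\gamma/2,\gamma]$. Since $\mu_N\in[1,2]$, $\chi$ is as claimed.

\emph{The transfer function.} Fix a method with finite network factor $\Lambda$ and
write
\[
Z(\sigma,\mu)=-(1+\sigma)^{1-\iota}e_1^\top\big((1+\sigma)I-A_0-\mu A_1\big)^{-1}b
=\frac{Q(\sigma,\mu)}{P(\sigma,\mu)}
\]
with coprime real polynomials $P,Q$. The determinant of the matrix has total degree
$p$ and is monic of degree $p$ in $\sigma$. So its factor $P$ can be taken monic in
$\sigma$, with total degree equal to its degree in $\sigma$. Also $\deg_\mu Q\le p-1$.

The next lemma is where asynchrony enters. A second-moment bound survives a small
complex reweighting of the event that an agent wakes up twice in a row. Such a
reweighting acts as a perturbation of the eigenvalue $\mu$.

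\begin{lemma}\label{lem:tilt}
Let $Va=\bar\mu a$ with $a\ne0$ and $\bar\mu\le1/2$. Let $\Sigma$ consist of the
support of $a$ and its neighbors, and let $q=|\Sigma|$.
\begin{itemize}
\item[(i)] All roots of $P(\cdot,\bar\mu)$ lie in the disc $|\sigma+q|\le q$.
\item[(ii)] We have $(P+\ell Q)(\sigma,\mu)\ne0$ whenever $\ell\in[0,1]$ and
$\sigma,\mu\in\mathbb C$ satisfy $|\sigma|\le1$, $\re\sigma>0$ and
$|\mu-\bar\mu|\le|\sigma|\sqrt{\re\sigma}/(6q)$.
\item[(iii)] For $\sigma>0$, put $\zeta=N/(N+\sigma)$ and
$\pi_K=(1-\zeta)^2\zeta^{K-1}(K+N-1)$. On the instance
$f_i=\frac\ell2(\cdot-a_i)^2$ with $0<\ell\le1$,
\[
\frac{\ell Q}{P+\ell Q}(\sigma,\bar\mu)
=(1+\sigma)^{-\iota}\sum_{K\ge1}\pi_K\frac{\mE\ip{a,\bar x^K}}{\norm a^2}.
\]
\end{itemize}
\end{lemma}
\begin{proof}
Run the method on the instance in (iii). There $\gap(x)=\frac\ell2\norm{x-x^*}^2$, so
$\mE\norm{\bar x^K}^2$ is bounded in $K$. Since
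\begin{equation}\label{eq:partial}
(K+N-1)\bar x^K=\sum_{k=0}^{K-1}\big(Nx^{k+1}-(N-1)x^k\big),
\end{equation}
both $\mE\norm{x^k}^2$ and $\mE|z^k|^2$ grow at most polynomially.

\emph{Step 1: weights.} Let $k_0<k_1<\cdots$ be the steps at which an agent of
$\Sigma$ wakes up, and let $j_l=i_{k_l}$. The labels $j_l$ are i.i.d.\ uniform on
$\Sigma$. They are independent of the i.i.d.\ gaps $k_0+1,k_1-k_0,\dots$. For
$\zeta\in(0,1)$ and $t=(t_1,t_2)\in\mathbb C^2$, define
\[
\varrho=\frac{\mE\zeta^{k_0+1}}q=\frac1{q+N(1-\zeta)/\zeta},\qquad
t_0=\frac{t_1-t_2}q,\qquad T=t_0\mathbf1\mathbf1^\top+t_2I\in\mathbb C^{\Sigma\times\Sigma},
\]
\[
\Theta_l=\zeta^{k_l+1}\varrho^{-l-1}T_{j_0j_1}\cdots T_{j_{l-1}j_l},\qquad
[F^k]_i=\sum_{l\ge0}\mE\big[\Theta_l\mathbf1_{\{j_l=i\}}F^{k_l}\big].
\]
Each row and column of $T$ has sum $t_1$ and squared norm $|t|_q^2/q$, where
$|t|_q^2=|t_1|^2+(q-1)|t_2|^2$. Therefore $[1]_i=1/(1-t_1)$, and
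\[
\sum_l\mE\big[\zeta^{-k_l-1}|\Theta_l|^2\big]
=\frac q\varrho\sum_l\Big(\frac{|t|_q^2}{q\varrho}\Big)^l,\qquad
\sum_l\mE\big[\zeta^{k_l+1}|z^{k_l}|^2\big]\le\sum_k\zeta^{k+1}\mE|z^k|^2<\infty .
\]
By Cauchy--Schwarz, the functions
\[
\hat z=\sum_ia_i[z^k]_i,\qquad S=1-(1-t_1)\hat z/\norm a^2
\]
are holomorphic in $t$ on the ball $|t|_q^2<q\varrho$.

\emph{Step 2: evaluation near zero.} The states grow at most geometrically, uniformly
over wake-up sequences. So all series in this step converge absolutely if first
$\zeta$, and then $t$, is small enough. Put $\hat s_j=[s_j^{k+1}]_j$ for $j\in\Sigma$.

The value $s_j^k$ was written at the last wake-up of $j$ before step $k$, or is zero
if there was none. Later wake-ups are independent of that value, and each later
transition between labels has the corresponding entry of $T$ as its expected weight.
Summing over label paths from $j$ to $i$ that avoid $j$ in between gives
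\[
[s_j^k]_i=\beta\hat s_j\ \ (i\ne j),\qquad[s_j^k]_j=\alpha\hat s_j,\qquad
\beta=\frac{t_0}{1-t_1+t_0},\quad\alpha=t_0+t_2+(q-1)t_0\beta .
\]
Apply $\sum_ia_i[\,\cdot\,]_i$ to \eqref{eq:class} and use $Wa=(1-\bar\mu)a$. With
$\hat s=\sum_ia_i\hat s_i$,
\begin{equation}\label{eq:hat}
\hat s=\big(\alpha(A_0+A_1)-(1-\bar\mu)\beta A_1\big)\hat s
+b\ell\Big(\hat z-\frac{\norm a^2}{1-t_1}\Big),\qquad
\hat z=\alpha^\iota e_1^\top\hat s .
\end{equation}
Thus, near $t=0$, $S$ equals a rational function of $t$ that does not depend on
$\zeta$.

Each Taylor coefficient of $\hat z$ in $t$ is a power of $\varrho$ times a power
series in $\zeta$ that converges on $(0,1)$. It is constant for small $\zeta$, hence
constant on $(0,1)$. Since $q\varrho\to1$ as $\zeta\to1$, the rational function $S$ is
holomorphic on the whole ball $|t|_q<1$.

\emph{Step 3: change of variables.} Put $\eta=(\bar\mu-\mu)/(1-\bar\mu)$ and
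\[
t_1=\frac{q+(q-1)\eta}{\sigma+q+(q-1)\eta},\qquad t_2=-\frac\eta{\sigma-\eta}.
\]
Then $t_0=(1-t_1)(1+\eta)/(\sigma-\eta)$, so $\beta=(1+\eta)/(1+\sigma)$ and
$\alpha=1/(1+\sigma)$. The matrix in \eqref{eq:hat} becomes
$(A_0+\mu A_1)/(1+\sigma)$, and therefore
\[
S=\frac1{1+\ell Z}=\frac P{P+\ell Q}.
\]
This function is holomorphic on the open set $\cD$ of pairs $(\sigma,\mu)$ for which
$t$ is defined and $|t|_q<1$. A zero of $P+\ell Q$ in $\cD$ would lie on a curve of
zeros, along which $P$ and $Q$ would both vanish. This contradicts coprimality.
Letting $\ell\downarrow0$, Hurwitz's theorem shows that $P$ has no zero in $\cD$
either.

Taking $\eta=0$ proves (i). Under the hypotheses of (ii),
$|\eta|\le|\sigma|\sqrt{\re\sigma}/(3q)$, so
\[
1-|t_1|^2=\frac{|\sigma|^2+2q\re\sigma+2(q-1)\re(\sigma\bar\eta)}
{|\sigma+q+(q-1)\eta|^2}\ge\frac{\re\sigma}{2q},\qquad
(q-1)|t_2|^2\le\frac{4\re\sigma}{9q}.
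\]
Hence $(\sigma,\mu)\in\cD$, which proves (ii).

For (iii), take $\eta=0$ and $\zeta=N/(N+\sigma)$. Then $t_1=q\varrho<1$ and
$\Theta_l=\zeta^{k_l+1}/\varrho$, so
$1-S=\sigma\norm a^{-2}\sum_k\zeta^{k+1}\mE[a_{i_k}z^k]$. Now $N\mE[a_{i_k}z^k]$
equals $\mE\ip{a,x^k}$ if $\iota=1$, and $\mE\ip{a,Nx^{k+1}-(N-1)x^k}$ if $\iota=0$.
As $x^0=0$, the generating function of the second sequence is $1+\sigma$ times that of
the first. Summation by parts with \eqref{eq:partial} finishes the proof.
\end{proof}

We use the lemma with $q=5$ for the eigenvalues
$\bar\mu\in\mathcal M\triangleq\{2^{-4},\dots,2^{-J}\}$, and with $q=N$ for
$\bar\mu=0$ and $a=\mathbf1$.

\emph{Consequences of the error bound.} We claim that, for
$0<\sigma\le1/(100\Lambda)$,
\begin{equation}\label{eq:two}
|Q(\sigma,\bar\mu)|\le2\Lambda\sigma|P(\sigma,\bar\mu)|\quad(\bar\mu\in\mathcal M),
\qquad|P(\sigma,0)|\le100\Lambda\sigma|Q(\sigma,0)| .
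\end{equation}
Note that $\sum_K\pi_K\in[1,1+\sigma]$ and $\sum_K\pi_KN/(K+N-1)\le\sigma$.

For $\bar\mu\in\mathcal M$ take $\ell=1$. Then $x^*=0$ and $R=\norm a$, so
\eqref{eq:err} gives $\mE\norm{\Pi^\perp\bar x^K}\le\Lambda N\norm a/(K+N-1)$. By
(iii), $|Q|\le\Lambda\sigma|P+Q|$, which implies the first inequality.

For $a=\mathbf1$ take $\ell=100\Lambda\sigma$. Then $R^2=N$ and
$|\mE\ip{a,\bar x^K}/N-1|^2\le2\Lambda N/(\ell(K+N-1))$. By (iii) and Cauchy--Schwarz,
$|P/(P+\ell Q)|\le\sigma+\sqrt{2(1+\sigma)\Lambda\sigma/\ell}\le1/2$. Thus
$|P|\le\ell|Q|$, which is the second inequality.

\emph{Any number of vectors.} Let $\sigma=10^{-4}/\Lambda$ and suppose that
$2\gamma\le\sigma^{3/2}/30$. By (ii), $1+Z(\sigma,\cdot)$ is holomorphic on
$|\mu-\gamma|<2\gamma$ and omits $(-\infty,0]$. Its principal square root has positive
real part and is real at real $\mu$. Harnack's inequality and \eqref{eq:two} give
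\[
0<1+Z(\sigma,0)\le9\big(1+Z(\sigma,\gamma)\big)<10 .
\]
But \eqref{eq:two} also gives $|Z(\sigma,0)|\ge100$. Hence $\sigma^{3/2}<60\gamma$,
that is, $\Lambda\gtrsim\gamma^{-2/3}$.

\emph{At most three vectors.} Now $\deg_\mu Q\le2$, so
$Q(\sigma,0)=\frac83Q(\sigma,\gamma)-2Q(\sigma,2\gamma)+\frac13Q(\sigma,4\gamma)$.
With \eqref{eq:two},
\begin{equation}\label{eq:star}
|P(\sigma,0)|\lesssim\Lambda^2\sigma^2\max_{0\le\mu\le4\gamma}|P(\sigma,\mu)|
\qquad\big(0<\sigma\le1/(100\Lambda)\big).
\end{equation}
Thus $\sigma^2$ divides $P(\sigma,0)$, and so $p\ge\deg P\ge2$.

By (ii) with $\bar\mu=0$, every root of $P(\sigma,\cdot)$ has modulus at least
$\sigma^{3/2}/(6N)$. Consequently
$|\partial_\mu P(\sigma,0)|\le18N\sigma^{-3/2}|P(\sigma,0)|$, which tends to zero as
$\sigma\downarrow0$. So $P$ contains none of the monomials $1,\sigma,\mu$. In
particular $\mu^2$ divides $P(0,\mu)$. In this sense the double use of $V$ in AD-APD
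is forced.

We may assume $2\gamma\le1/(100\Lambda)$, since otherwise $\Lambda\gtrsim1/\gamma$.
If $\deg P=2$, then $P=\sigma^2+c_1\mu\sigma+c_2\mu^2$, and (i) at $\bar\mu=1/16$
gives $|c_1|,|c_2|\lesssim1$. At $\sigma=\gamma$, \eqref{eq:star} reads
$\gamma^2\lesssim\Lambda^2\gamma^4$. Hence $\Lambda\gtrsim1/\gamma$, which settles
$p=2$.

It remains to treat
\[
P=\sigma^3+(c_1+c_1'\mu)\sigma^2+\mu(c_2+c_2'\mu)\sigma+\mu^2(c_3+c_3'\mu).
\]
By (i) at $\bar\mu=1/16$ and $1/32$, all six coefficients are $O(1)$. Put
$\delta=\gamma+|c_1|$. We claim that
\begin{equation}\label{eq:claim}
|c_2|+|c_3|\lesssim\sqrt\delta .
\end{equation}
This is clear if $\delta>1/16$. Otherwise choose $\bar\mu\in\mathcal M\cap[\delta,2\delta]$.
By (i), the roots of $P(\cdot,\bar\mu)$ lie in the closed left half-plane. The
Routh--Hurwitz conditions give
\[
c_2+c_2'\bar\mu\ge0,\qquad
0\le\bar\mu(c_3+c_3'\bar\mu)\le(c_1+c_1'\bar\mu)(c_2+c_2'\bar\mu).
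\]
Hence $-c_2\lesssim\delta$ and $|c_3|\lesssim|c_2|+\delta$. So it suffices to exclude
$c_2\ge L\sqrt\delta$ for a large absolute constant $L$.

Suppose that $c_2\ge L\sqrt\delta$. Then $\delta\lesssim L^{-2}$. Put
$\omega=\sqrt{c_2\bar\mu}$ and $\sigma=\delta+\mathrm i\omega$. For large $L$, the
ratio $\delta/\omega$ is small and $|\sigma|\le1$. Since $c_2\delta\asymp\omega^2$ and
$|c_3|\lesssim c_2$, uniformly over complex $|z|\le1$,
\[
\sigma^{-1}P\big(\sigma,\bar\mu(1+z)\big)
=\sigma^2+\omega^2(1+z)+O\big(\delta\omega+\delta^2+\delta^2c_2/\omega\big)
=\omega^2z+O(\delta\omega).
\]
By Rouch\'e's theorem there is a zero with $|z|\lesssim\delta/\omega$. For the
corresponding $\mu$,
\[
\frac{|\mu-\bar\mu|}{|\sigma|\sqrt{\re\sigma}}\lesssim\frac{\delta^{3/2}}{\omega^2}
\lesssim\frac{\sqrt\delta}{c_2}\le\frac1L .
\]
For large $L$ this contradicts (ii) with $q=5$ and $\ell=0$, proving \eqref{eq:claim}.

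Finally, one of $\sigma\in\{\gamma,2\gamma\}$ satisfies $|\sigma+c_1|\gtrsim\delta$.
At that $\sigma$, \eqref{eq:star} and \eqref{eq:claim} give
$\gamma^2\delta\lesssim\Lambda^2\gamma^4\sqrt\delta$. Therefore
$\Lambda^2\gtrsim\sqrt\delta/\gamma^2\ge\gamma^{-3/2}$. \qed

\subsection{Proof of Theorem \ref{th:smooth}}
We begin with three lemmas, which also serve for Theorem \ref{th:con}. Let $\mE^k$
condition on $i_0,\dots,i_{k-1}$. For a function $F$ of the state, put
\[
\cA F=\tfrac N\eps\mE^k[F^{k+1}-F^k],\qquad
\cQ(F)=\tfrac N\eps\mE^k\norm{F^{k+1}-F^k}^2 .
\]
We stack the values that the agents would compute if they woke up. For a stored vector
$m$, this gives $\cA m=\dot m$ and $\cQ(m)=\eps\norm{\dot m}^2$. For $M\succeq0$,
\[
\cA\norm F_M^2\le2\ip{MF,\cA F}+\norm M\cQ(F).
\]
We call the parts of $\cA$ that are linear and quadratic in the increments its first-
and second-order terms.

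\begin{lemma}\label{lem:rate}
Let $\Lambda=1/(\eps\kappa)\ge1$. Suppose that $\cV,D\ge0$ and $\omega$ satisfy
\[
\cA\cV\le-\kappa\gap(x)-D,\qquad\cA\omega=\Pi^\perp x,\qquad\kappa^2\cQ(\omega)\lesssim D,
\]
\[
\kappa^2\norm\omega^2+\Lambda^{-1}\big(\gap(x)+\norm{x-x^*}^2\big)\lesssim\cV .
\]
Then $\mE\gap(\bar x^K)\lesssim\frac{\Lambda N}{K+N-1}\cV^0$ and
$\mE\norm{\Pi^\perp\bar x^K}\lesssim\frac{\Lambda N}{K+N-1}\sqrt{\cV^0}$.
\end{lemma}
\begin{proof}
Summation gives
$\mE\cV^K+\frac\eps N\sum_{k<K}\mE[\kappa\gap(x^k)+D^k]\le\cV^0$. The first claim
follows from convexity and $\gap(x^K)\lesssim\Lambda\cV^K$.

Next, $\frac\eps N\sum_{k<K}\Pi^\perp x^k$ equals $\omega^K-\omega^0$ minus a
martingale. That martingale has second moment at most
$\frac\eps N\sum_{k<K}\mE\cQ(\omega)\lesssim\cV^0/\kappa^2$. Hence
$\mE\norm{\sum_{k<K}\Pi^\perp x^k}\lesssim\Lambda N\sqrt{\cV^0}$. The terms $x^0$ and
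$Nx^K$ are covered by $\mE\norm{\Pi^\perp x^k}\lesssim\sqrt{\Lambda\cV^0}$.
\end{proof}

For M3, M4 and M6 (where $\kappa=1$), put
\[
\hat H=\kappa^2H,\qquad G=(I+\theta^2\hat H)^{-1},\qquad M=G\hat H,\qquad
\Psi(m,v)=\tfrac12\norm m_M^2+\tfrac12\norm{m+\theta v}_M^2+\norm v_G^2 .
\]
In all three cases $\theta\le\theta_0$ and $\theta^3\norm{\hat H}\le\theta_0$. Hence
\begin{equation}\label{eq:G}
G+\theta^2M=I,\qquad G\succeq\tfrac\theta{2\theta_0}I,\qquad
\tfrac14\norm v^2\le\Psi(m,v)\lesssim\norm m_{\hat H}^2+\norm v^2 .
\end{equation}

\begin{lemma}\label{lem:psi}
If $m,v$ are stored vectors and $\dot v=\phi-\hat H(m+\theta v)$, then
\[
\cA\Psi(m,v)\le2\ip{v,\phi}+\ip{M(2m+\theta v),\dot m-v}-\tfrac\theta2\norm v_M^2
+\tfrac32\norm{\dot m}^2+3\theta\norm\phi^2-2\theta^2\norm{\dot v}^2 .
\]
\end{lemma}
\begin{proof}
The first-order term equals
\[
\ip{M(2m+\theta v),\dot m-v}-\theta\norm v_M^2+\theta\ip{G(\phi-\dot v),\dot v}
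+2\ip{Gv,\phi}.
\]
By \eqref{eq:G}, its last two summands satisfy
\begin{align*}
\theta\ip{G(\phi-\dot v),\dot v}&\le\tfrac\theta2\norm\phi^2
-\tfrac{\theta^2}{4\theta_0}\norm{\dot v}^2,\\
2\ip{Gv,\phi}=2\ip{v,\phi}-2\theta^2\ip{Mv,\phi}
&\le2\ip{v,\phi}+\tfrac\theta2\norm v_M^2+2\theta\norm\phi^2 .
\end{align*}
Since $\eps\norm M\le1$, the second-order term is at most
$\frac12\norm{\dot m}^2+\frac12\norm{\dot m+\theta\dot v}^2+\theta^2\norm{\dot v}^2
\le\frac32\norm{\dot m}^2+2\theta^2\norm{\dot v}^2$. Add these bounds.
\end{proof}

\begin{lemma}\label{lem:filter}
For $\kappa=1$ and $\theta$ as in \eqref{eq:filter}, the quadratic form
$\Omega(m,v)=\Psi(m,v)+\ip{m,v}+\frac12\norm m_{10I+\theta H}^2$ satisfies
$\norm m^2+\norm v^2\lesssim\Omega\lesssim\norm m_{I+H}^2+\norm v^2$. For a filter
with input $\nu$,
\[
\cA\Omega\le\ip{m,\nu}+\tfrac14\norm\nu^2-\norm m_H^2-\norm v^2-\theta^2\norm{\dot v}^2,
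\]
and the second-order term of $\cA\Omega$ is $O(\norm v^2+\theta^2\norm{\dot v}^2)$.
\end{lemma}
\begin{proof}
The bounds on $\Omega$ follow from \eqref{eq:G}. Apply Lemma \ref{lem:psi} with
$\phi=\nu-10v$, and use $2\ip{v,\nu}\le\frac18\norm\nu^2+8\norm v^2$. This gives
$\cA\Psi\le\frac14\norm\nu^2-10\norm v^2-2\theta^2\norm{\dot v}^2$. The first-order
term of $\cA(\Omega-\Psi)$ is $\norm v^2+\ip{m,\nu}-\norm m_H^2$. Its second-order
term is at most $\norm v^2+\theta^2\norm{\dot v}^2$.
\end{proof}

Now consider M3 or M4. Subtract $x^*$ from $x$, $u$ and $m$, and subtract
$H^\dagger\xi^*/\kappa$ from $\lambda$. Keep the same letters, and let $\gap$ refer to
the original iterate. The equations are unchanged, except that $\kappa\nabla f$
becomes $F=\kappa(\nabla f+\xi^*)$. Convexity and cocoercivity give
$\ip{x,F}\ge\kappa\gap$ and $\norm F^2\le\kappa\ip{x,F}$.

Apply Lemma \ref{lem:psi} to $(\lambda,x)$ with $\phi=-F-10\nu$. Using $x=u+\nu$,
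$6\theta\kappa\le1$ and $-\theta\ip{Mx,u}\le\frac\theta2(\norm x_M^2+\norm u_M^2)$,
we get
\[
\cA\Psi(\lambda,x)\le-\kappa\gap-20\ip{u,\nu}-18\norm\nu^2+\tfrac\theta2\norm u_M^2
-2\ip{M\lambda,u}.
\]
Let $\pi=u$ for M3 and $\pi=v+10m$ for M4. In both cases $\lambda-\pi$ has rate $Hu$.
Put $\psi=\Pi^\perp(\lambda-\pi)$ and $\cV_1=\Psi(\lambda,x)+\kappa^2\norm\psi_G^2$.
Then
\begin{equation}\label{eq:V1}
\cA\cV_1\le-\kappa\gap-20\ip{u,\nu}-18\norm\nu^2+\kappa^2\theta^2\norm{Hu}^2+X,\qquad
X=\tfrac\theta2\norm u_M^2-2\ip{M\pi,u}.
\end{equation}
We enlarge $\cV_1$ to a function $\cV$ with $\cA\cV\le-\kappa\gap-D$, where
$D=\norm\nu^2+\kappa^2\theta^2\norm{Hu}^2$.

For M3, $X\le0$ and $\kappa^2\theta^2=\theta$. Since $\eps(10+\chi)\le1$,
\[
\cA\norm u_{10I+H}^2\le20\ip{u,\nu}+2\ip{Hu,\nu-Hu}+\norm{\nu-Hu}^2
=20\ip{u,\nu}+\norm\nu^2-\norm{Hu}^2 .
\]
So $\cV=\cV_1+\norm u_{10I+H}^2$ has the required property.

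For M4, $\pi=10u+(1-10\theta)v$ and $u=m+\theta v$. Hence
\[
X\le-2(1-10\theta)\ip{Mv,m}\le-(1-10\theta)\cA\norm m_M^2+\norm v^2 .
\]
Take $\cV=\cV_1+(1-10\theta)\norm m_M^2+20\,\Omega(m,v)$. By \eqref{eq:V1} and Lemma
\ref{lem:filter},
\[
\cA\cV\le-\gap-13\norm\nu^2-19\norm v^2-20\theta^2\norm{\dot v}^2-20\theta\ip{v,\nu}
+\theta^2\norm{Hu}^2 .
\]
This is at most $-\gap-D$, because $Hu=\nu-10v-\dot v$.

In both cases let $\omega=\Pi^\perp\lambda+H^\dagger\psi$. Then
$\cA\omega=\Pi^\perp(\nu+u)=\Pi^\perp x$ and $\kappa^2\cQ(\omega)\le2D$. Since
$\theta\kappa\le1$, we have $2M\succeq\kappa^2\Pi^\perp$ and $2G\succeq(H^\dagger)^2$,
so $\kappa^2\norm\omega^2\lesssim\cV$. Also $\gap\le\frac12\norm x^2\le2\cV$.

Initially $x$, $u$, $m$ and $\pi$ are multiples of $x^*$, $v=0$, and
$\lambda=-H^\dagger\xi^*/\kappa$. Hence $\cV^0\lesssim R^2$. Since
$\Err\le\gap+3R\norm{\Pi^\perp\cdot}$, Lemma \ref{lem:rate} gives network factor
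$O(1/(\eps\kappa))$. This is $O(\theta^{-3/2})=O(\chi^{3/4})$ for M3 and
$O(\theta^{-2})=O(\chi^{2/3})$ for M4. \qed

\subsection{Proof of Theorem \ref{th:con}}
Cocoercivity is no longer available. We replace it by an inequality that holds for
every value of $x^+$.

\begin{lemma}\label{lem:net}
For M2, and for M6 with a suitable absolute $h$, there are functions $S,D\ge0$ and
$\omega$ such that $S^0\lesssim R^2$ and
\[
\ip{\xi-\xi^*,x^+-x^*}\ge\cA S+D,\qquad\cA\omega=\Pi^\perp x,
\]
\[
\norm\omega^2\lesssim S+\eps\norm{x-x^*}^2,\qquad\cQ(\omega)\lesssim D+\norm{x^+-x}^2 .
\]
\end{lemma}
\begin{proof}
Subtract $x^*$ from $x$ and $x^+$, and $\xi^*$ from $\xi$.

\emph{Method M2.} Subtract $H^\dagger\xi^*$ from $\lambda$, and write
$x^+=x+\eps\dot x$. Let $S=\frac12\norm x^2+\frac12\norm\lambda^2+\eps\ip{x,H\lambda}$,
so that $S\asymp\norm x^2+\norm\lambda^2$. Direct expansion gives
\begin{align*}
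\ip{\xi,x^+}-\cA S&=\norm x_H^2+\tfrac\eps2\norm{\dot x}^2-\tfrac{3\eps}2\norm{Hx}^2
+\eps\sum_i(1-\eps H_{ii})\ip{\dot x_i,(Hx)_i}\\
&\ge\norm x_H^2-2\eps\norm{Hx}^2\ge\tfrac12\norm x_H^2 .
\end{align*}
Take $D=\frac12\norm x_H^2$ and $\omega=H^\dagger\lambda$.

\emph{Method M6.} Subtract $x^*$ from $m$, $\xi^*$ from $\lambda$, and
$H^\dagger\xi^*$ from $m'$. The equations are unchanged. Put
\[
T=(I+H)^{-1},\qquad z=\lambda+m',\qquad e=m'-Tz,
\]
\[
D_1=\norm\nu^2+\norm m_H^2+\norm v^2+\theta^2\norm{\dot v}^2,\qquad
D_2=\norm e_{I+H}^2+\norm{v'}^2+\theta^2\norm{\dot v'}^2 .
\]
Then $\dot z=h\nu$ and $\lambda=HTz-e$, so
\[
\ip{\xi,x^+}=\ip{x^+,\nu}+\ip{HTx^+,z}-\ip{x^+,e}.
\]
We bound these three terms and then control $D_2$. Until $h$ is fixed, implied
constants do not depend on $h\in(0,1]$. We repeatedly use
$\norm{\Pi^\perp m}\le\norm m_H$.

\emph{First term.} Since $x^+=m+\nu$, Lemma \ref{lem:filter} gives
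\begin{equation}\label{eq:n1}
\ip{x^+,\nu}\ge\cA\Omega(m,v)+\tfrac34D_1 .
\end{equation}

\emph{Second term.} Let $\pi=T(v+(10I+\theta H)m)$ and $\omega_0=\Pi^\perp(z-h\pi)$.
We have $\cA\pi=T(\nu-Hm)$, and hence $\cA\omega_0=hHTx^+$. Moreover
$\cQ(\omega_0)\lesssim h^2D_1$ and $\norm{\Pi^\perp\pi}^2+\norm{HTx^+}^2\lesssim D_1$.
Therefore
\begin{equation}\label{eq:n2}
\ip{HTx^+,z}=\tfrac1h\ip{\cA\omega_0,\omega_0}+h\ip{HTx^+,\Pi^\perp\pi}
\ge\tfrac1{2h}\cA\norm{\omega_0}^2-O(hD_1).
\end{equation}

\emph{Third term.} Substituting $\lambda=HTz-e$ and $m'=e+Tz$ in the second filter
gives
\begin{equation}\label{eq:e}
\dot v'=-e-10v'-H(e+\theta v'),\qquad\cA e=v'-hT\nu .
\end{equation}
So $\psi=\Pi(v'+10e)$ satisfies $\cA\psi=-\Pi e-10h\Pi\nu$, and
\[
-\ip{x^+,e}=-\ip{\nu+\Pi^\perp m,e}+\ip{m,\cA\psi}+10h\ip{\Pi m,\nu}.
\]
We have $\ip{m,\cA\psi}\ge\cA\ip{m,\psi}-\ip{v,\psi}-\sqrt{\cQ(m)\cQ(\psi)}$, where
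$\cQ(m)\le D_1$ and $\cQ(\psi)\lesssim D_2+h^2D_1$. Lemma \ref{lem:filter} gives
$\ip{\Pi m,\nu}\ge\cA\Omega(m,v)-O(D_1)$. Thus
\begin{equation}\label{eq:n3}
-\ip{x^+,e}\ge\cA\big[\ip{m,\psi}+10h\,\Omega(m,v)\big]-O\big(\sqrt{D_1D_2}+hD_1\big).
\end{equation}

\emph{Control of $D_2$.} By \eqref{eq:e}, when agent $i$ wakes up, the pair $(e,v')$
makes the step of a filter with input $-e$, plus the increment
$(-\eps hT\nu_{(i)},0)$. Here $\nu_{(i)}$ keeps only block $i$ of $\nu$. By Lemma
\ref{lem:filter}, the filter step contributes at most $-\frac34D_2$ to
$\cA\Omega(e,v')$, and its second-order term is $O(D_2)$. Also
$\Omega(e,v')\lesssim D_2$ and $\Omega(Tw,0)\lesssim\norm w^2$ for every $w$.
Cauchy--Schwarz for the form $\Omega$ now yields
\begin{equation}\label{eq:n4}
\cA\Omega(e,v')\le-\tfrac34D_2+O\big(h\sqrt{D_1D_2}+h^2D_1\big)
\le-\tfrac12D_2+O(h^2D_1).
\end{equation}

\emph{Choice of constants.} Define
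\[
S=(1+10h)\Omega(m,v)+\ip{m,\psi}+L\,\Omega(e,v')+\tfrac1{2h}\norm{\omega_0}^2 .
\]
Choose the absolute constant $L$ so large that
$|\ip{m,\psi}|\le\Omega(m,v)+L\,\Omega(e,v')$ and that the term $O(\sqrt{D_1D_2})$ in
\eqref{eq:n3} is at most $\frac18D_1+\frac L2D_2$. Then
\eqref{eq:n1}, \eqref{eq:n2}, \eqref{eq:n3} and \eqref{eq:n4} give
\[
\ip{\xi,x^+}\ge\cA S+\big(\tfrac58-O(h+Lh^2)\big)D_1 .
\]
Fix $h$ so that the bracket is at least $1/2$. Take $D=D_1/2$ and
$\omega=h^{-1}(I+H^\dagger)\omega_0-\eps\Pi^\perp x$. The claims on $\omega$ follow
from $(I+H^\dagger)HT=\Pi^\perp$ and $\cA(\eps x)=x^+-x$. Initially $m=-x^*$,
$v=v'=e=0$ and $\omega_0=-(I+H^\dagger)\xi^*$, so $S^0\lesssim R^2$.
\end{proof}

We turn to the local step. Fix $\hat y\ge0$ with $\norm{\hat y}\le2B$, and let $\cL_i$
be the $i$-th summand of $\cL$. Put $d_i=x_i^+-x_i$, $q_i=g_i(x_i)-g_i^-$ and
$q_i^+=g_i(x_i^+)-g_i(x_i)$. The function $f_i+\ip{y_i^+,g_i}$ is convex and
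$(L_i^f+2BL_i^g)$-smooth, and $\ip{y_i^+,g_i(x_i^*)}\le0$. So the optimality
conditions of the two updates give
\begin{align*}
\varphi_i(x_i^+)-\varphi_i(x_i^*)+\ip{y_i^+,g_i(x_i^+)}+\ip{\xi_i,x_i^+-x_i^*}
&\le\frac{\norm{x_i-x_i^*}^2-\norm{x_i^+-x_i^*}^2}{2\tau_i}-(2C_i+1)\norm{d_i}^2,\\
\ip{g_i(x_i^+)+q_i-q_i^+,\hat y_i-y_i^+}
&\le\tfrac{C_i}2\big(\norm{y_i-\hat y_i}^2-\norm{y_i^+-\hat y_i}^2-\norm{y_i^+-y_i}^2\big).
\end{align*}
Define
\begin{align*}
U_i&=\tfrac1{2\tau_i}\norm{x_i-x_i^*}^2+\tfrac{C_i}2\norm{y_i-\hat y_i}^2
+\ip{q_i,y_i-\hat y_i}+\tfrac2{C_i}\norm{q_i}^2\ \ge\ \norm{x_i-x_i^*}^2,\\
E_i&=\tfrac1{C_i}\norm{q_i}^2+\tfrac{C_i}4\norm{y_i^+-y_i}^2+\norm{d_i}^2 .
\end{align*}
Add the two inequalities. Use $\norm{q_i^+}\le C_i\norm{d_i}$ and
$\ip{q_i,y_i^+-y_i}\le\frac1{C_i}\norm{q_i}^2+\frac{C_i}4\norm{y_i^+-y_i}^2$ to obtain
\[
\cL_i(x_i^+,\hat y_i)+\ip{\xi_i-\xi_i^*,x_i^+-x_i^*}\le U_i-U_i^+-E_i ,
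\]
where $U_i^+$ is the value of $U_i$ after agent $i$ wakes up. Let
$\cV(\hat y)=S+\eps\sum_iU_i+\eps\cL(x,\hat y)$. Summing over $i$ and using Lemma
\ref{lem:net},
\begin{equation}\label{eq:final}
\cA\cV(\hat y)\le-\cL(x,\hat y)-D-\sum_iE_i .
\end{equation}
Put $\Delta=R^2/\eps+\Gamma$. For $\hat y=y^*$ we have $\cV^0\lesssim\eps\Delta$, and
Lemma \ref{lem:rate} applies with $\kappa=1$ and $D+\sum_iE_i$ in place of $D$. The
lemma and its proof give
\begin{equation}\label{eq:cons}
R\,\mE\norm{\Pi^\perp\bar x^K}\lesssim\frac{N\Delta}{K+N-1},\qquad
\frac1N\sum_{k<K}\sum_i\mE E_i^k\lesssim\Delta .
\end{equation}

It remains to maximize over $\hat y$ inside the expectation. The only part of
$\cV(\hat y)/\eps$ that depends on both $\hat y$ and the state is
$\sum_i\ip{\hat y_i,g_i^--C_iy_i}$. When agent $i$ wakes up, $g_i^--C_iy_i$ changes by
$q_i-C_i(y_i^+-y_i)$, whose squared norm is at most $8C_iE_i$. So the martingale part
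of $\cV^K(\hat y)/\eps$ has the form $X_0+\ip{\hat y,X_1}$, where $X_0$ and $X_1$ do
not depend on $\hat y$. Here $\mE X_0=0$, and
$\mE\norm{X_1}^2\lesssim\Delta\max_iC_i$ by \eqref{eq:cons}.

Sum \eqref{eq:final} over $k<K$. By convexity, $S,U_i\ge0$ and
$\cL(x^0,\hat y)\le\Err(x^0)$, we get, simultaneously for all $\hat y$,
\[
\tfrac{K+N-1}N\cL(\bar x^K,\hat y)\le O(\Delta)+X_0+2B\norm{X_1}.
\]
The right side has expectation $O(\Delta)$, since $B^2\max_iC_i\le\Delta$. Finally,
$\Err(x)\le\max_{\hat y}\cL(x,\hat y)+3R\norm{\Pi^\perp x}$ and
$1/\eps\asymp\chi^{r_p}$. Together with \eqref{eq:cons}, this proves the theorem. \qed

\section{An Example for AD-APD}\label{example}
We used the bound of \cite{adapd} only as a benchmark, because it does not hold as
stated. Let $N\ge600$ and $V=I-W$, where $W$ is a mixing matrix with zero diagonal,
such as the one in Theorem \ref{th:low}. Let $f_i(z)=\frac12(z-1)^2$ and
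$g_i(z)=z-M$, and let $\rho_i$ be the indicator of $[-M,M]$. Start from zero. The main
theorem of \cite{adapd} permits the primal step $1/7$ and the consensus dual step
$1/6$. We use the proximal-gradient update analyzed there.

For fixed $K$ and large $M$, no projection acts during the first $K$ steps and the
constraint multipliers stay zero. At the saddle point $(\mathbf1,0,0)$, that theorem
then bounds $\frac12\mE\norm{\bar x^K-\mathbf1}^2$ by a constant independent of $K$
and $M$.

With probability $N^{-K}$, agent 1 makes all of the first $K$ steps. On this event the
two readings in Remark \ref{rem:adapd} coincide, and
\[
\lambda_1^{k+1}=\lambda_1^k+\tfrac16\big(2Nx_1^k-(2N-1)x_1^{k-1}\big),\qquad
x_1^{k+1}=x_1^k-\tfrac17\big(x_1^k-1+\lambda_1^{k+1}\big).
\]
Thus $x_1^1=1/7$, and $42x_1^{k+1}=(78-2N)x_1^k+(2N-37)x_1^{k-1}$ for $k\ge1$. The
signs alternate, so $|x_1^{k+1}|\ge c|x_1^k|$ with $c=(N-39)/21$. Consequently
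\[
\mE|\bar x_1^K|^2\ge N^{-K}\Big(\frac{(N-1)c^{K-1}}{7(K+N-1)}\Big)^2 .
\]
Since $c^2>N$, this is unbounded in $K$, a contradiction. By Theorem \ref{th:con}, M2
attains the order claimed in \cite{adapd}, and M6 improves its network factor to
$\chi^{2/3}$.

\end{document}
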